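# A Short Convergence Proof for Interactive Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Sun and Garcia for a slow annealing process repelled by the density of a fast diffusion. The objective is $C^2$ and satisfies their growth conditions. The squared noise level is $c/\log t$, with $c$ larger than twice the critical depth of the modified objective. We show that the law of the slow process approaches the Gibbs law of the modified objective in total variation, as time tends to infinity and the time scale ratio tends to zero jointly. If the repulsive potential is no larger than the gap between global and non-global minima, the process concentrates in the basin of the global minimum. Some restriction of this kind is necessary. The proof consists of one application of Itô's formula and one $L^2$ estimate for a killed process, and it quotes no result on annealing.

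**Keywords** Diffusions · Simulated annealing · Poincaré inequality

## 1 Introduction

In continuous space, simulated annealing is a gradient flow perturbed by a noise that vanishes logarithmically in time (see [1, 2]). Sun and Garcia [3] let such a process be repelled by the density of a faster diffusion run at constant temperature. Their convergence theorem [3, Theorem 4.1] says that the slow process concentrates on the minimizers of a modified objective, and that these lie in the basin of the global minimum of the original one. Their proof replaces the fast density by its equilibrium and then quotes the theorem of Chiang, Hwang and Sheu [2], which contains nearly all of the difficulty.

In this paper, we prove the theorem directly, under the same growth conditions and with the same restriction on the repulsion that is used in the proof in [3]. There are two steps. First, Itô's formula for $t^{(U(x)-R)/c}$, where $U$ is the objective, shows that with high probability the slow process never reaches a high level $R$. Second, we kill the process outside a large ball and bound the $L^2$ norm of its density. Both steps tolerate the error made in replacing the fast density by its equilibrium, so that replacement needs no separate argument.

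Our work is related to several proofs of the classical annealing theorem. The one in [2] rests on trajectory and exit time estimates. Holley, Kusuoka and Stroock [4], following [5], obtained the optimal cooling constant on compact manifolds from spectral gap estimates. Royer [6] and Miclo [7] reached that constant in $\mathbb R^n$, and Zitt [8] treated slowly growing objectives, using functional inequalities on the whole space. Wang and Zhu [9] compare the process with a reflected diffusion at frozen temperature, and their selection theorem loses a factor $3/2$ in the constant.

The closest arguments are those of Fournier, Monmarché and Tardif [10] and Fournier and Tardif [11]. They show that the trajectory is bounded and then apply [4] to a modified objective on a torus. In [11], which allows far more general objectives than ours, boundedness requires a regularization lemma, an entropy estimate and a uniform absorption estimate. Under the growth conditions of [3], Lemma 3.1 below replaces all three, and killing removes the need for an auxiliary objective or process.

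The individual devices are not ours. Localization is taken from [10, 11], and exponential Lyapunov functions are standard. The $L^2$ differential inequality goes back to [4, 5] and appears in nearly our form in [11, Lemma 13]. The path proof of the Poincaré inequality is due to [4], and the version with chains of balls and one anchor ball is used in [9]. Our contribution is the short route through these ideas and the uniformity in the time scale ratio.

Section 2 sets out the model and the textbook facts that we use. Section 3 bounds the escape probability. Section 4 proves the theorem and compares its statement with that of [3]. Section 5 concludes.

## 2 Framework

Let $U\in C^2(\mathbb R^n)$. As in [3], with the damping constant set to one, we assume throughout that

$$
U(x)\to\infty\ \text{ and }\ |\nabla U(x)|\to\infty\ \text{ as } |x|\to\infty,\qquad \Delta U\le|\nabla U|+C_1 \tag{1}
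$$

for some $C_1\ge0$. Put $y_*=\min U$.

The function $e^{-\beta U}$ is integrable for every $\beta>0$. Indeed, given $x$, let $z$ minimize $U(z)+|z-x|/2$. Then $|\nabla U(z)|\le1/2$, so $|z|\le r$ for a constant $r$. Hence $U(x)\ge y_*+(|x|-r)/2$.

Let $\bar y$ be the infimum of the non-global local minimum values of $U$, with $\bar y=\infty$ if there are none. The gap assumption of [3] is

$$
\bar y-y_*>M>0. \tag{2}
$$

Set $B_*=\{U<\bar y\}$. Every component of $B_*$ contains a global minimizer, and $B_*$ does not meet the basin of any non-global minimum. Membership of $B_*$ is the sense in which [3] places a point in the basin of the global minimum.

### 2.1 Interactive Diffusions

Fix $\sigma_i,k,c>0$. Let $\rho_s$ be the density at time $s$ of the diffusion $dY=-\nabla U(Y)\,ds+\sigma_i\,dW$ started at a fixed point. Its invariant density is

$$
\bar V(x)=v\,e^{-2(U(x)-y_*)/\sigma_i^2},\qquad v=\max\bar V .
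$$

For a time scale ratio $\epsilon>0$, the fast density is $V_i(t,\cdot)=\rho_{t/\epsilon^2}$. For $\epsilon=0$ we put $V_i(t,\cdot)=\bar V$. The slow process solves

$$
dX_j=-\nabla U(X_j)\,dt-k\nabla V_i(t,X_j)\,dt+\sigma_j(t)\,dW,\qquad \sigma_j^2(t)=\frac{c}{\log t}. \tag{3}
$$

The schedule makes sense only for $t>1$, so we start (3) at a time $t_0>1$. The law of $X_j(t_0)$ is arbitrary, and it may vary with $\epsilon$ within a tight family. The process is defined up to a possible explosion time, and $V_j(t,\cdot)$ denotes its possibly defective density.

Define

$$
\tilde U=U+k\bar V,\qquad \Phi=\tilde U-\min\tilde U,\qquad \beta(t)=\frac{2}{\sigma_j^2(t)}=\frac2c\log t,\qquad b=-k\nabla(V_i-\bar V).
$$

The generator of (3) is then

$$
L_t=\beta^{-1}\Delta+(b-\nabla\Phi)\cdot\nabla,\qquad\text{where}\quad \nabla\Phi=\bigl(1-2k\bar V/\sigma_i^2\bigr)\nabla U .
$$

### 2.2 Standard Facts

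We quote three facts. None of them involves a vanishing temperature.

**(F1) Mixing at a fixed temperature.** Consider a diffusion with constant nondegenerate noise, locally Lipschitz drift and generator $\mathcal A$. Suppose that $\mathcal AG\le C-G$ for a $C^2$ function $G\ge1$ tending to infinity. Then its law converges to the invariant law exponentially fast in total variation [12, Theorem 6.1].

This applies to $Y$ with $G=e^{(U-y_*)/\sigma_i^2}$, by (1) and the identity $\mathcal AG=\frac12G\,(\Delta U-|\nabla U|^2/\sigma_i^2)$. The difference $w_s=\rho_s-\bar V$ solves a linear parabolic equation with continuous coefficients. For any ball $D$, interior estimates [13, Chap. VII] give $\sup_D|\nabla w_s|\le C\int_{s-1}^s\|w_u\|_1\,du$ for $s\ge2$. Hence there are $C_D,\kappa>0$ such that

$$
\sup_D|b(t,\cdot)|\le C_D\,e^{-\kappa t/\epsilon^2}\qquad(t\ge t_0,\ 0<\epsilon\le\tfrac12). \tag{4}
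$$

For $\epsilon=0$ we have $b=0$.

**(F2) Killed diffusions** (see [14]). Consider a diffusion with noise $\sigma_j(t)$, started at time $t_0$ and killed on leaving a ball $D$ on which its drift $a$ is bounded. For $t>t_0$ it has a sub-probability density $q$. This density belongs to $L^2_{\rm loc}((t_0,\infty);H^1_0(D))$ and is a weak solution of

$$
\partial_tq=\beta^{-1}\Delta q-\nabla\cdot(aq).
$$

In particular, weighted $L^2$ norms of $q$ with $C^1$ weights are absolutely continuous in time and obey the usual energy identity. For fixed $t_1>t_0$, the function $q(t_1,\cdot)$ has an upper bound that is uniform over all initial laws and all drifts with a given bound.

**(F3) The unweighted Poincaré inequality.** Let $O$ be a connected union of finitely many open balls, and let $f_A$ be the mean of $f$ over one of them, $A$. Then

$$
\int_O(f-f_A)^2\le C\int_O|\nabla f|^2\qquad (f\in H^1(\mathbb R^n)),
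$$

with $C$ independent of $f$. This follows from the inequality on a single ball by comparing the means over overlapping balls.

## 3 Escape Probability

In this section, we show that the slow process is unlikely ever to climb very high. Let $\tau_R=\inf\{t\ge t_0: U(X_j(t))\ge R\}$.

**Lemma 3.1** *Assume (1). For all large $R$ there are $\epsilon_R\in(0,\frac12]$ and $p_R\ge0$ such that*

$$
\mathbb P(\tau_R<\infty)\le p_R\quad(0\le\epsilon\le\epsilon_R),\qquad\text{and}\qquad p_R\to0\ \text{ as }R\to\infty .
$$

*Proof* By (4), we can choose $\epsilon_R$ so that $|b|\le1$ on $\{U\le R\}$ for all $t\ge t_0$ and $\epsilon\le\epsilon_R$. Let

$$
G(t,x)=e^{\beta(t)(U(x)-R)/2}=t^{(U(x)-R)/c}.
$$

On $\{U\le R\}$ we have $\partial_tG\le0$ and

$$
L_tG=\frac\beta2\,G\left[\frac{\Delta U}{\beta}+b\cdot\nabla U-\Bigl(\frac12-\frac{2k\bar V}{\sigma_i^2}\Bigr)|\nabla U|^2\right].
$$

There the bracket is at most

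$$
\frac{|\nabla U|+C_1}{\beta(t_0)}+|\nabla U|-\Bigl(\frac12-\frac{2k\bar V}{\sigma_i^2}\Bigr)|\nabla U|^2 .
$$

This continuous function does not depend on $t$, $R$ or $\epsilon$, and it tends to $-\infty$ as $|x|\to\infty$. It is therefore bounded above, and negative outside some set $\{U\le R_0\}$. Thus, on $\{U\le R\}$,

$$
(\partial_t+L_t)G\le C\,t^{(R_0-R)/c}\log t,
$$

with $C$ and $R_0$ independent of $R$ and $\epsilon$.

Apply Itô's formula up to time $t\wedge\tau_R$ and let $t\to\infty$. Since $G\ge0$ everywhere and $G=1$ on $\{U=R\}$, we obtain

$$
\mathbb P(\tau_R<\infty)\le\mathbb E\min\Bigl\{1,\,t_0^{(U(X_j(t_0))-R)/c}\Bigr\}+C\int_{t_0}^\infty t^{(R_0-R)/c}\log t\,dt .
$$

Because $t_0>1$, both terms tend to zero as $R\to\infty$, uniformly over a tight family of initial laws. □

## 4 Global Asymptotic Behavior

In this section, we relate the cooling constant to the depth of the wells of $\Phi$, derive a Poincaré inequality from that depth, and prove the theorem.

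### 4.1 The Cooling Constant

Fix a global minimizer $\tilde x_*$ of $\Phi$. The critical depth of [4] can be written as

$$
d=\sup_x d(x),\qquad d(x)=\inf_\psi\,\max_s\Phi(\psi(s))-\Phi(x),
$$

where $\psi$ ranges over continuous paths from $x$ to $\tilde x_*$.

The constant of [3] is defined through an action instead. Let $S$ be the set of local minimizers of $\Phi$, and let $S(\eta)$ be its $\eta$-neighborhood. Then

$$
\tilde c_0=\inf_{\eta>0}\,\limsup_{t\to\infty}\sup_{x,y\in S(\eta)}\bigl(I(t,x,y)-2\Phi(y)\bigr),
$$

where

$$
I(t,x,y)=\inf_{\psi(0)=x,\ \psi(t)=y}\frac12\int_0^t|\dot\psi+\nabla\Phi(\psi)|^2\,ds .
$$

The next lemma serves only to show that $d$ is finite and that our range of $c$ contains that of [3].

**Lemma 4.1** *Under (1), $d<\infty$ and $2d\le\tilde c_0$.*

*Proof* Given $x$ and $\eta>0$, let $x'$ minimize $\Phi$ over the component of $\{\Phi<\Phi(x)+\eta\}$ that contains $x$. Then $x'\in S$ and $\Phi(x')\le\Phi(x)$. Travelling from $x$ to $x'$ inside this component shows that $d(x)\le\max\{\eta,d(x')\}$. Hence $d=\sup_{x\in S}d(x)$, which is finite because $S$ is bounded.

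Since $\frac12|\dot\psi+\nabla\Phi(\psi)|^2\ge2\frac{d}{ds}\Phi(\psi)$, the action of a path from $x$ is at least $2\bigl(\max_s\Phi(\psi(s))-\Phi(x)\bigr)$. Thus $I(t,x,\tilde x_*)\ge2d(x)$ for every $t$. Take $x\in S$ and $y=\tilde x_*$ in the definition of $\tilde c_0$. □

**Lemma 4.2** *Assume (1). For every ball $D$ and every $h>d$ there is $C$ such that, for all $\beta>0$ and $f\in H^1_0(D)$,*

$$
\min_{a\in\mathbb R}\int_D(f-a)^2e^{-\beta\Phi}\le Ce^{\beta h}\int_D|\nabla f|^2e^{-\beta\Phi}.
$$

*Proof* Extend $f$ by zero and put $\eta=(h-d)/2$. Fix a ball $A$ about $\tilde x_*$ on which $\Phi<\eta$.

Each $x\in\bar D$ is joined to $\tilde x_*$ by a path in the open set $\{\Phi<\Phi(x)+d+\eta\}$. Cover the path by finitely many balls that are centered on it and lie in this set. Let $O_x$ be their union with $A$. The set $E_x=O_x\cap\{\Phi>\Phi(x)-\eta\}$ is a neighborhood of $x$, and (F3) gives

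$$
\int_{E_x}(f-f_A)^2e^{-\beta\Phi}\le C_x\,e^{-\beta(\Phi(x)-\eta)}\int_{O_x}|\nabla f|^2\le C_x\,e^{\beta h}\int_D|\nabla f|^2e^{-\beta\Phi}.
$$

Sum over finitely many sets $E_x$ that cover $\bar D$. □

### 4.2 Convergence

Let $\tilde\pi_\sigma$ be the probability density proportional to $e^{-2\tilde U/\sigma^2}$.

**Theorem 4.1** *Assume (1) and let $c>2d$. By Lemma 4.1, every $c>\tilde c_0$ qualifies.*

*(i) As $(t,\epsilon)\to(\infty,0)$ with $\epsilon\ge0$,*

$$
\|V_j(t,\cdot)-\tilde\pi_{\sigma_j(t)}\|_1\to0 .
$$

*Consequently, $X_j(t)$ lies in any given neighborhood of $\operatorname{argmin}\tilde U$ with probability tending to one. If the weak limit $\tilde\pi=\lim_{\sigma\downarrow0}\tilde\pi_\sigma$ exists, as is presupposed in [3], then it is carried by $\operatorname{argmin}\tilde U$ and $V_j(t,\cdot)\to\tilde\pi$ weakly.*

*(ii) Assume also (2) and $kv\le M$. The latter holds if $k<M$ and $\bar V\le1$, as in the proof in [3]. Then $\operatorname{argmin}\tilde U\subset B_*$, and $\mathbb P(X_j(t)\in B_*)\to1$ in the same limit.*

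The limit in (i) is joint. It covers both orders of the two limits, and it covers the averaged system $\epsilon=0$ treated in [3].

*Proof* (i) First note that $\tilde\pi_\sigma$ concentrates on $\operatorname{argmin}\tilde U$. If $O$ is an open neighborhood of this set, then $\Phi\ge2\eta$ off $O$ for some $\eta>0$. For $\beta=2/\sigma^2\ge1$, it follows that

$$
\int_{O^c}\tilde\pi_\sigma\le\frac{e^{-2\eta(\beta-1)}\int e^{-\Phi}}{e^{-\eta\beta}\,\operatorname{vol}\{\Phi<\eta\}}\to0\qquad(\sigma\downarrow0). \tag{5}
$$

It is therefore enough to prove the $L^1$ convergence.

Fix a large $R$ and an open ball $D$ that contains $\{U\le R\}$ and $\operatorname{argmin}\tilde U$. Let $\epsilon\le\epsilon_R$. The constants below may depend on $R$, but not on $t$ or $\epsilon$. Let $q$ be the density of $X_j$ killed on leaving $D$, and set

$$
\mu=\frac{e^{-\beta(t)\Phi}\,\mathbf 1_D}{\int_De^{-\beta(t)\Phi}},\qquad f=\frac q\mu,\qquad Q(t)=\int_Df\mu,\qquad N(t)=\int_Df^2\mu .
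$$

Lemma 3.1 gives $1-p_R\le Q\le1$.

By (F2), $\partial_tq=\nabla\cdot(\beta^{-1}\mu\nabla f-\mu fb)$, and $f$ vanishes on $\partial D$. Also $-\partial_t\log\mu\le\beta'\sup_D\Phi\le C/t$ on $D$. For almost every $t>t_0$, we therefore have

$$
\begin{aligned}
N'&=-\frac2\beta\int_D|\nabla f|^2\mu+2\int_Df\,b\cdot\nabla f\,\mu-\int_Df^2\,\partial_t\mu\\
&\le-\frac1\beta\int_D|\nabla f|^2\mu+\frac Kt\,N .
\end{aligned}
$$

Here we used $2f\,b\cdot\nabla f\le\beta^{-1}|\nabla f|^2+\beta|b|^2f^2$, together with $\beta|b|^2\le C/t$ from (4).

Choose $h$ and $\alpha$ with $2d/c<2h/c<\alpha<1$. Then $\beta e^{\beta h}=\beta\,t^{2h/c}\le Ct^\alpha$. The variance of $f$ under $\mu$ is $N-Q^2\ge N-1$. Lemma 4.2 thus yields a constant $\gamma>0$ such that

$$
N'\le-\gamma t^{-\alpha}(N-1)+\frac Kt\,N. \tag{6}
$$

Fix $t_1>t_0$ with $(K+1)t_1^{\alpha-1}\le\gamma/2$. For $\Lambda\ge2K/\gamma$ and $t\ge t_1$, the function $\bar N=1+\Lambda t^{\alpha-1}$ satisfies

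$$
\bar N'+\gamma t^{-\alpha}(\bar N-1)-\frac Kt\bar N=\frac1t\Bigl[\gamma\Lambda-K-(K+1-\alpha)\Lambda t^{\alpha-1}\Bigr]\ge0 .
$$

By (F2) and (4), $N(t_1)$ is bounded uniformly in $\epsilon$, so we can take $\Lambda$ large enough that $N(t_1)\le\bar N(t_1)$. Gronwall's lemma and (6) then give $N\le\bar N$ for all $t\ge t_1$. By the Cauchy–Schwarz inequality,

$$
\|q-\mu\|_1^2\le\int_D(f-1)^2\mu=N-2Q+1\le\Lambda t^{\alpha-1}+2p_R .
$$

Since $q\le V_j$, we have $\|V_j-q\|_1\le1-Q\le p_R$. By (5), we also have $\|\mu-\tilde\pi_{\sigma_j(t)}\|_1=2\int_{D^c}\tilde\pi_{\sigma_j(t)}\to0$. Hence

$$
\limsup_{t\to\infty}\ \sup_{0\le\epsilon\le\epsilon_R}\|V_j(t,\cdot)-\tilde\pi_{\sigma_j(t)}\|_1\le p_R+\sqrt{2p_R}.
$$

Letting $R\to\infty$ proves (i).

(ii) This step is the comparison made in [3]. If $\tilde x$ minimizes $\tilde U$ and $x_*$ minimizes $U$, then

$$
U(\tilde x)\le\tilde U(\tilde x)\le\tilde U(x_*)=y_*+kv\le y_*+M<\bar y .
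$$

So the open set $B_*$ contains $\operatorname{argmin}\tilde U$, and (i) applies. □

### 4.3 Discussion

The statement printed in [3] needs to be made precise in three places.

First, it writes $\sigma_j=c/\log t$. The equation to which its proof appeals, in [3, Lemma 4.1], has $\sigma_j^2=c/\log t$, and we use the latter.

Second, $\tilde c_0$ has to be computed from the modified objective normalized to have minimum zero, as in Sect. 4.1. The printed formula omits the normalization, so it changes when a constant is added to $U$ although the dynamics do not. It also drops a factor 2 from $\nabla\bar V$ and retains the local minimizers of $U$. These coincide with the local minimizers of $\Phi$ when $2kv\le\sigma_i^2$. Otherwise they can miss a barrier: for $U(x)=x^2$ and large $k$, the function $\Phi$ is a double well.

Third, the conditions $k<M$ and $\bar V\le1$ appear only in the proof in [3], and a restriction of this kind cannot be dropped. Indeed, $\tilde U$ is a strictly convex function of $U$, and minimizing that function gives

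$$
\operatorname{argmin}\tilde U=\{U=y_*+g\},\qquad g=\frac{\sigma_i^2}{2}\max\Bigl\{0,\log\frac{2kv}{\sigma_i^2}\Bigr\}.
$$

The inclusion in (ii) therefore holds exactly when $g<\bar y-y_*$. Now take a tilted quartic double well on $\mathbb R$ and any $k<M$. Replacing $U(x)$ by $U(\lambda x)$ preserves (1) and (2) and multiplies $v$ by $\lambda$. For a suitable $\lambda$ we get $g=\bar y-y_*$, and the non-global minimizer of $U$ becomes a global minimizer of $\tilde U$.

## 5 Conclusions

Under the growth conditions (1), convergence of the slow process follows from an escape bound and the scalar inequality (6). The argument works for every $c>2d$, gives convergence in total variation, and is uniform for small time scale ratios. It needs no large deviation estimate, no logarithmic Sobolev inequality and no spectral gap estimate at low temperature on the whole space.

We have not examined the comparisons of escape times and of convergence speed in [3], and we do not use them. Nor do we claim exact convergence for a fixed $\epsilon>0$. The threshold $\epsilon_R$ in Lemma 3.1 depends on $R$, and removing that dependence appears to require control of $\nabla V_i$ at infinity.
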